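# WHEN STEP LENGTHS ALONE CAN ACCELERATE PPA BASED PREDICTION-CORRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** *We ask whether the explicit prediction-correction method based on the proximal point algorithm (PPA), that is, the extragradient method with separate step sizes for prediction and correction, can be accelerated by the choice of these step sizes alone. For linear variational inequalities with a skew-symmetric matrix, the answer depends on the ratio of the two. First, for every $N$ and every positive lower bound on this ratio, we construct one constrained problem of high dimension on which every sequence of at most $N$ positive steps leaves an error of order at least $N^{-1/2}$. The steps may be arbitrarily long and may be chosen with full knowledge of the problem. This covers the classical extragradient method with any positive step sizes. Second, if the ratio may tend to zero, a schedule depending only on $N$ and on a bound for the matrix norm gives a last iterate with restricted gap $O(N^{-0.635})$ on every solvable problem of this class, over any closed convex set.*

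**Key words** *Monotone variational inequality, prediction-correction method, extragradient method, step length, lower bound, acceleration.*

**AMS subject classifications** 90C33, 90C25, 90C60

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a monotone mapping $F$, the problem $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with
$$\langle F(u^*),u-u^*\rangle\ge0,\qquad\forall u\in\Omega. \tag{1.1}$$
He, Jiang, Qian and Xu [7] analysed two methods for (1.1), PPA-PC1 and PPA-PC2, in which an inexact PPA step is followed by a correction. With a predictor obtained by one projection, both take the form
$$\text{(PC)}\qquad v^k=P_\Omega[u^k-\beta_kF(u^k)],\qquad u^{k+1}=P_\Omega[u^k-\alpha_k\beta_kF(v^k)], \tag{1.2}$$
where $u^0\in\Omega$ and $\alpha_k,\beta_k>0$. As in [7], we call $\alpha_k$ the step length. The case $\alpha_k=1$ is the extragradient method [9]. In [7], $\alpha_k$ is derived by maximizing a profit function, a lower bound on the progress of a single iteration. The accompanying inexactness restrictions keep $\alpha_k$ away from zero.

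We measure the error by the projection residual and the restricted gap,
$$e(u,\beta):=u-P_\Omega[u-\beta F(u)],\qquad \mathrm{Gap}_D(u):=\max_{v\in\Omega,\ \|v-u\|\le D}\langle F(u),u-v\rangle .$$
For Lipschitz continuous $F$, the extragradient method with a small constant step reduces both at the rate $N^{-1/2}$ [3]. This order is tight for constant steps [5]. Averaging [11] and anchoring [15,17] reach the order $N^{-1}$, but they add something to the iteration (1.2).

In convex minimization no such addition is needed to beat the classical rate. Occasional long steps accelerate the gradient method [1,6,18] and the proximal gradient method [2]. For unconstrained biaffine games, Wu, Zheng, Cai and Luo [16] obtained the rate $N^{-2/3+\epsilon}$ for (1.2) with $\alpha_k=1$, and $N^{-1+\epsilon}$ with unequal steps. Schedules with negative steps are studied in [14], and adaptive rules with last-iterate guarantees in [13].

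This leaves two questions for constrained problems.

- (A). With the step length bounded away from zero, can any choice of $\alpha_k$ and $\beta_k$ improve the order $N^{-1/2}$?
- (B). Can the order be improved when this bound is given up?

We answer both for the class used in [7, Section 5] to compare the two methods:
$$\mathrm{LVI}(\Omega,M,q):\qquad F(u)=Mu+q,\qquad M^T=-M,\qquad\|M\|\le L. \tag{1.3}$$
It contains all constrained bilinear games.

The answer to (A) is no, and hence it is also no for general monotone Lipschitz problems. Fix $a\in(0,1/2]$ and suppose that, for each $k$,
$$\boxed{\ \alpha_k\ge a\quad\text{or}\quad\beta_kL\le1/a.\ } \tag{1.4}$$
Theorem 3.1 constructs one problem (1.3), depending on $N$ and $a$, on which every point reachable in at most $N$ such steps has residual and gap of order at least $N^{-1/2}$. Since the problem is fixed before the steps are chosen, line searches and adaptive rules are included.

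The answer to (B) is yes for solvable problems (1.3), with the error measured by the gap. Theorem 4.1 gives a predetermined schedule for each horizon $N=2^{K+1}-1$, with the rate
$$\mathrm{Gap}_D(u^N)=O(N^{-p}),\qquad p=\tfrac12\log_2(1+\sqrt2)=0.6357\ldots$$
To our knowledge, neither result was known.

Several ingredients come from earlier work. Slow rotations are the hard examples in [5]. Using long steps to carry the iterate into new directions appears in the lower bound of Ma and Chen [10] for prescribed gradient schedules. Our chain must also preserve a rotation and defeat all step sequences at once. The recursion in Section 4 is a perturbation of the silver schedule of [1], and its proof follows the gluing pattern of [1,2,6,18]. It is applied to Fukushima's regularized gap function [4], in the spirit of smoothing [12], although the correction does not follow the gradient of that function. Long predictions with short corrections were used for stochastic problems in [8].

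Section 2 collects the tools. Sections 3 and 4 answer (A) and (B), respectively. Section 5 relates the answers to the inexactness restrictions of [7]. Throughout, we write $\lambda_k:=\alpha_k\beta_k$, and we regard $\mathbb C^r$ as a real space with $\langle x,x'\rangle=\mathrm{Re}\sum_l\bar x_lx'_l$.

## 2 Preliminaries

### 2.1 Projection operator and two model problems

The projection is nonexpansive and satisfies
$$\langle w-P_\Omega w,\ z-P_\Omega w\rangle\le0,\qquad\forall z\in\Omega. \tag{2.1}$$

**Lemma 2.1** Let $F(z)=\mathrm i\omega z$ on $\mathbb C$, with $0<\omega\le1$. Let $z^+$ result from $z\in\Omega$ by one step (1.2) with parameters $\beta,\lambda$.

(i) If $\Omega=\mathbb C$, then $|z^+|^2=\big((1-\lambda\beta\omega^2)^2+\lambda^2\omega^2\big)|z|^2$.

(ii) If $\Omega$ is a disc centred at $0$, then $|z^+|^2\ge(1-\beta^2\omega^2)|z|^2$.

(iii) In both cases $|e(z,1/3)|\ge\omega|z|/4$. If $\Omega=\mathbb C$ or $|z|^2\ge1/2$, then also $\mathrm{Gap}_1(z)\ge\omega|z|/2$.

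**Proof** The predictor is $\vartheta(1-\mathrm i\beta\omega)z$ with $\vartheta\in(0,1]$, and $\vartheta=1$ in case (i). Put $\lambda'=\vartheta\lambda$. Before projection, the corrector is $(1-\lambda'\beta\omega^2-\mathrm i\lambda'\omega)z$, which gives (i). The squared modulus of this factor is at least $1-2\lambda'\beta\omega^2+\lambda'^2\omega^2\ge1-\beta^2\omega^2$. An active projection gives $|z^+|\ge|z|$, so (ii) follows.

For $z\ne0$, the distance from $z$ to the line through $0$ and $(1-\mathrm i\omega/3)z$ is $\omega|z|/\sqrt{9+\omega^2}$. This bounds the residual. For the gap take $v=z-(1+\mathrm i)z/(\sqrt2|z|)$, which lies between $z$ and $-\mathrm iz$ when $|z|^2\ge1/2$. ∎

**Lemma 2.2** Let $B$ be a closed Euclidean ball centred at $0$, let $\|\ell\|=1$ and $\theta>0$, and put
$$C=\{(x,y,s):\ x\in B,\ y\ge0,\ \langle\ell,x\rangle\le\theta+y+s\}. \tag{2.2}$$
For $f,s\ge0$ let $(x',y',s')=P_C(X,-f,s)$. Then $s'\ge s$, and the following hold.

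(i) If $\langle\ell,P_BX\rangle\le\theta$, then $(x',y',s')=(P_BX,0,s)$.

(ii) If $f=s=0$ and $\langle\ell,P_BX\rangle\ge4\theta$, then $y'=s'\ge\theta$.

(iii) If $\langle\ell,X\rangle\le\theta+s+f$, then $y'=0$.

**Proof** Let $\sigma\ge0$ be the multiplier of the last constraint in (2.2). Then
$$x'=P_B[X-\sigma\ell],\qquad y'=\max(\sigma-f,0),\qquad s'=s+\sigma.$$
In (i) we can take $\sigma=0$. In (ii), nonexpansiveness gives $\theta+2\sigma\ge\langle\ell,x'\rangle\ge4\theta-\sigma$.

In (iii), suppose $\sigma>f$. The constraint is then active, so $\langle\ell,x'\rangle>\theta+s$. But $\langle\ell,X-\sigma\ell\rangle<\theta+s$, and $P_B$ multiplies its argument by a number in $(0,1]$. This is a contradiction. ∎

### 2.2 A regularized gap function

For problem (1.3), skew-symmetry gives
$$\phi(z,v):=\langle F(z),z-v\rangle=\langle F(v),z-v\rangle,$$
so $\phi$ is affine in each argument. Fix $\beta>0$ and define
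$$v(z):=P_\Omega[z-\beta F(z)],\qquad g(z):=\max_{v\in\Omega}\Big\{\phi(z,v)-\frac{\|v-z\|^2}{2\beta}\Big\},\qquad \Gamma(z,v):=g(z)+\frac{\|v-z\|^2}{2\beta}.$$
The maximum is attained at $v(z)$. By strong concavity,
$$\phi(z,v)\le\Gamma(z,v)-\frac{\|v-v(z)\|^2}{2\beta}\quad\forall v\in\Omega,\qquad \phi(z,v(z))=\Gamma(z,v(z)). \tag{2.3}$$
In particular,
$$\mathrm{Gap}_D(z)\le g(z)+\frac{D^2}{2\beta}. \tag{2.4}$$

## 3 Convergence Properties with Step Lengths Bounded Below

In this section we answer (A). A slow rotation defeats sequences made mostly of short steps. Against the others we build chains in which each long prediction passes the motion to a new block and amplifies it. A chain has to be tuned to the times of the long predictions. We therefore take the product of all possible chains, and show that the amplification outweighs the cost of dividing the initial distance among them.

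We normalize $L=3$. Fix $N$ and $a$, and consider at most $N$ steps satisfying (1.4). Each step then has $\lambda_k\ge a\beta_k$ or $\beta_k\le1/a$. Let $\tau_0$ be the least power of two with $\tau_0^{1/8}\ge2^{36}a^{-5}$, and put
$$S:=N\tau_0^{17/8}.$$
Let $\mathcal T$ consist of the powers of two from $\tau_0$ up to the first one, $\tau_1$, with $\tau_1^{17/8}\ge S$.

For $\tau\in\mathcal T$ we split the steps into *stages*. For a step $k$ of the current stage, let $t_k$ be the sum of the $\lambda_l$ over the earlier steps $l$ of that stage. Let $\bar t_k$ be the largest of $t_k$ and the numbers $t_l+\beta_l$ for these $l$. We call step $k$ a *$\tau$-jump* if
$$t_k+\beta_k\ge\bar t_k+\tau.$$
A jump ends its stage, and the next step begins a new one. Denote the number of $\tau$-jumps by $m(\tau)$.

**Lemma 3.1** We always have $\bar t_k-t_k\le(1-a)\tau/a$. A step that is not a $\tau$-jump has $\beta_k<\tau/a$. A $\tau$-jump has $\beta_k\ge\tau$ and $\lambda_k\ge a\beta_k$. Moreover, there is $\tau\in\mathcal T$ such that
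$$\sum_{k:\ \beta_k<\tau/a}\beta_k^2\le S,\qquad\text{and either}\quad m(\tau)=0\quad\text{or}\quad m(\tau)\ge S\tau^{-17/8}. \tag{3.1}$$

**Proof** Put $o_k=\bar t_k-t_k$, which is zero at the start of a stage. Suppose that $o_k\le(1-a)\tau/a$ and that $k$ is not a jump. Then $\beta_k<o_k+\tau\le\tau/a$, and
$$o_{k+1}\le\max\{o_k,\ \beta_k-\lambda_k\}\le\max\{o_k,\ (1-a)\beta_k,\ 1/a\}\le(1-a)\tau/a.$$
A jump has $\beta_k\ge\tau>1/a$, and hence $\lambda_k\ge a\beta_k$.

Choose the least $\tau\in\mathcal T$ with $m(\tau)\ge S\tau^{-17/8}$. If there is none, take $\tau=\tau_1$; then $m(\tau)=0$. For each smaller $\tau'\in\mathcal T$, the steps with $\tau'/a\le\beta_k<2\tau'/a$ are $\tau'$-jumps, so there are fewer than $S\tau'^{-17/8}$ of them. Thus
$$\sum_{\beta_k<\tau/a}\beta_k^2\le\frac{N\tau_0^2}{a^2}+\frac{4S}{a^2}\sum_{\tau'\in\mathcal T}\tau'^{-1/8}\le\frac{(1+52)S}{a^2\tau_0^{1/8}}\le S.\qquad∎$$

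A *label* is a pair $(Q,T)$, where $Q\ge1$ is a power of two and $T\in\{\tau/2,\tau,3\tau/2,\ldots,Q\tau^2\}$. Suppose that stage $j$ consists of a set $G_j$ of non-jumps followed by the jump $k$. We assign to it
$$Q_j:=\text{the least power of two}\ \ge1+\tau^{-2}\sum_{l\in G_j}(\lambda_l^2+1), \tag{3.2}$$
$$T_j:=\text{the multiple of }\tau/2\text{ in }(\bar t_k,\ \bar t_k+\tau/2].$$
This is a label, since $T_j\le t_k+\tau/a\le(Q_j-1)\tau^2+\tau/a$.

Each label defines a block in $\mathbb C^\tau$. Put
$$\omega=\frac{a^2}{64Q\tau},\qquad\delta=\frac{\omega\tau}{32},\qquad A=\mathrm{diag}\Big(\mathrm i\,\frac{(2r-1)\omega}{2\tau}\Big)_{r=1}^{\tau},$$
$$w=\tau^{-1/2}(1,\ldots,1),\qquad w(t)=e^{-tA}w,\qquad\ell=-\mathrm i\,w(T).$$
Then $A$ is skew-symmetric, $\|A\|\le\omega$, and $\langle\ell,w(t)\rangle=\psi(t-T)$, where
$$\psi(t)=\frac1\tau\sum_{r=1}^\tau\sin\frac{(2r-1)\omega t}{2\tau}=\frac{\sin^2(\omega t/2)}{\tau\sin(\omega t/(2\tau))}.$$
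Since $\omega T/(2\tau)<\pi$, the second expression gives
$$\langle\ell,w(t)\rangle\le0,\qquad0\le t\le T. \tag{3.3}$$
The first expression gives, for $d\ge0$,
$$\psi(-d)\ge-\frac{\omega d}2,\qquad\psi'(-d)\ge\frac\omega2\Big(1-\frac{\omega^2d^2}2\Big). \tag{3.4}$$

Now take a list of $m\ge0$ labels and a number $\rho_1>0$. Attach the index $j$ to the data of the $j$-th label, and put
$$\theta_j=\rho_j\delta_j,\qquad\rho_{j+1}=\frac{a\tau\theta_j}2=\frac{a^3\tau}{2^{12}Q_j}\,\rho_j. \tag{3.5}$$
As $\tau\ge\tau_0$, we have $\theta_j\ge\omega_j\rho_j$ and $\rho_{j+1}\ge\omega_j\rho_j$.

The *chain* of this list has blocks $(x_j,y_j,s_j)\in C_j$ for $1\le j\le m$. Here $C_j$ is the set (2.2) with radius $\rho_j$ and data $\ell_j,\theta_j$. It also has a terminal block $x_{m+1}\in\mathbb C$, restricted to the disc of radius $\rho_{m+1}$, for which
$$w_{m+1}=1,\qquad A_{m+1}=\mathrm i\omega_*,\qquad\omega_*=(2S)^{-1/2}.$$
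With $y_0=0$, the mapping of the chain is
$$F_{x_j}=A_jx_j-y_{j-1}w_j,\qquad F_{y_j}=s_j+\langle w_{j+1},x_{j+1}\rangle,\qquad F_{s_j}=-y_j. \tag{3.6}$$
It is linear and skew-symmetric, with norm at most $1+\sqrt2<3$. The starting point has $x_1=\rho_1w_1$ and all other coordinates zero. It is feasible by (3.3).

**Proposition 3.1** Suppose that the steps have $m$ $\tau$-jumps, and run them on the chain of their own labels. After the last jump (at the start, if $m=0$) we have $x_{m+1}=\rho_{m+1}$. From then on, $F_{x_{m+1}}=\mathrm i\omega_*x_{m+1}$ at every iterate and every predictor.

**Proof** Call block $l\le m$ *closed* if $y_l=0$ and $s_l\ge2\rho_{l+1}$.

*Closed blocks stay closed.* Suppose that the blocks $l<j$ are closed at the feasible points $u$ and $u'$, and let $t>0$. Block $l$ of $u-tF(u')$ is $(x_l-tA_lx'_l,\,-f,\,s_l)$, where $f\ge t\rho_{l+1}\ge t\omega_l\rho_l$. Also
$$\langle\ell_l,\ x_l-tA_lx'_l\rangle\le\theta_l+s_l+t\omega_l\rho_l.$$
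By Lemma 2.2(iii), these blocks are closed after projection. This applies to both the prediction and the correction.

We show by induction that at the start of stage $j$ the blocks $l<j$ are closed, $x_j=\rho_jw_j$, and all remaining coordinates vanish. Together with the preceding paragraph, the case $j=m+1$ is the assertion. The case $j=1$ is clear. Fix $j\le m$, drop the index $j$, and let $B$ be the ball of radius $\rho$.

*Steps before the jump.* Let $E_k$ be the sum of $\omega^2(\lambda_l+\beta_l)^2/2$ over the earlier steps of the stage. Since $\beta_l\le\max(\lambda_l,1)/a$, (3.2) yields
$$E_k\le\frac{2\omega^2}{a^2}\sum_{l\in G}(\lambda_l^2+1)\le\frac{2\omega^2Q\tau^2}{a^2}=\delta.$$
We claim that, up to the jump, $y=s=0$, the later blocks vanish, and
$$\|x^k-\rho w(t_k)\|\le\rho E_k. \tag{3.7}$$
Assume this at a non-jump $k$. Put
$$x'=P_B[x^k-\beta_kAx^k],\qquad x''=P_B[x^k-\lambda_kAx'].$$
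The map $e^{-tA}$ is an isometry, $\|e^{-tA}-I+tA\|\le t^2\omega^2/2$, and $\|x'-x^k\|\le\beta_k\omega\rho$. Since $\rho w(t)\in B$, it follows that
$$\|x'-\rho w(t_k+\beta_k)\|\le\rho E_{k+1},\qquad\|x''-\rho w(t_{k+1})\|\le\rho E_{k+1}.$$
Both times are smaller than $T$. So (3.3) gives $\langle\ell,x'\rangle\le\theta$ and $\langle\ell,x''\rangle\le\theta$. By Lemma 2.2(i), the predictor and the corrector in this block are $(x',0,0)$ and $(x'',0,0)$. By (3.6), the later blocks do not move. This proves the claim.

*The jump.* Let $k$ be the jump and write $\beta,\lambda$ for its parameters. Put $d=T-t_k$ and $\zeta=\omega(\beta-d)$. Lemma 3.1 and the choice of $T$ give $0<d\le\tau/a$ and $\beta-d\ge\tau/2$. Hence
$$\omega d\le a/64,\qquad\zeta\ge16\delta,\qquad\beta\omega\le3\zeta/a,\qquad\delta\le a^2/2048.$$
For $X=x^k-\beta Ax^k$, inequalities (3.4) and (3.7) imply
$$\frac{\langle\ell,X\rangle}\rho\ge\psi(-d)+\beta\psi'(-d)-(1+\beta\omega)\delta\ge\frac\zeta2-\beta\omega\Big(\frac{\omega^2d^2}4+\delta\Big)-\delta\ge\frac{3\zeta}8.$$
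Since $\|X\|\le\rho(1+\beta\omega)\le\rho(65/64+\zeta)$, we obtain
$$\langle\ell,P_BX\rangle\ge\frac{3\rho}8\cdot\frac{\zeta}{65/64+\zeta}\ge\frac{3\rho}8\cdot\frac{16\delta}{3/2}=4\theta.$$
By Lemma 2.2(ii), the predictor in this block is $(x',\sigma,\sigma)$ for some $x'\in B$ and $\sigma\ge\theta$. Its later blocks vanish.

The correction in this block therefore projects $(x^k-\lambda Ax',\,-\lambda\sigma,\,\lambda\sigma)$. We have
$$\langle\ell,\ x^k-\lambda Ax'\rangle\le\theta+\lambda\omega\rho\le\theta+\lambda\sigma.$$
So Lemma 2.2(iii) gives $y=0$ and $s\ge\lambda\sigma\ge a\tau\theta=2\rho_{j+1}$. Block $j$ is now closed.

In block $j+1$ the correction projects the point with $x_{j+1}=\lambda\sigma w_{j+1}$ and other coordinates zero. By (3.3) and Lemma 2.2(i), or directly for the terminal disc, the result has $x_{j+1}=\rho_{j+1}w_{j+1}$ and other coordinates zero. The remaining blocks stay at zero, and the induction is complete. ∎

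We can now define the hard problem. It is the product of the following independent problems.

1. The chain of the empty list, with $\rho_1=1$.
2. For each $\tau\in\mathcal T$, the rotation $F(z)=\mathrm i\kappa z$ on $\mathbb C$, with $\kappa=\tau^{-17/16}$ and starting point $z^0=1/(\kappa\sqrt S)$.
3. For each $\tau\in\mathcal T$ and each list of $m$ labels with $1\le m\le N$ and all $Q_j\le\tau^N$, the chain of that list with
$$\rho_1=\tau^{-1/8}\prod_{j=1}^m\frac1{4Q_j\sqrt\tau}. \tag{3.8}$$

The product is finite. Its matrix is skew-symmetric with norm at most $3$, and $0$ is a solution.

There are $2Q\tau$ labels for each $Q$, so the sum of $(4Q\sqrt\tau)^{-2}$ over all labels is $1/4$. Also $\tau_1^{17/8}\le2^{17/8}S$. Hence the starting point satisfies
$$\|u^0\|^2\le1+\sum_{\tau\in\mathcal T}\frac{\tau^{17/8}}S+\sum_{\tau\in\mathcal T}\frac{\tau^{-1/4}}3\le1+6+1<9. \tag{3.9}$$

**Theorem 3.1** There is an absolute constant $c>0$ with the following property. For all $N\ge1$, $a\in(0,1/2]$ and $L,R>0$, there are a finite-dimensional problem $\mathrm{LVI}(\Omega,M,0)$ of the form (1.3) with solution $0$, and a point $u^0\in\Omega$ with $\|u^0\|\le R$, such that every run of (1.2) from $u^0$ with positive parameters obeying (1.4) satisfies
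$$\min_{0\le k\le N}\mathrm{Gap}_R(u^k)\ge\frac{c\,a^{43}LR^2}{\sqrt N},\qquad\min_{0\le k\le N}\|e(u^k,1/L)\|\ge\frac{c\,a^{43}R}{\sqrt N}.$$

**Proof** By scaling we may assume $L=R=3$ and use the problem above. Note that $\sqrt S\le Ca^{-43}\sqrt N$ for an absolute constant $C$. By Lemma 2.1(iii), it suffices to show that after any sequence of at most $N$ steps there is a planar block $z$ with mapping $\mathrm i\omega z$ and
$$\omega|z|\ge\frac1{2\sqrt S}, \tag{3.10}$$
which is either unconstrained or has $|z|^2\ge1/2$.

Choose $\tau$ as in (3.1), and write $m=m(\tau)$. The sum of $\beta_k^2$ over all non-jumps is at most $S$. By Lemma 2.1(ii), the steps after the last jump therefore multiply the squared modulus of a rotation of frequency $\omega_*$ in a disc by at least $1-S\omega_*^2=1/2$. So, by Proposition 3.1, it is enough that the product contain the chain of the labels of our steps, with $\rho_{m+1}\ge1$. For $m=0$ this is the first factor.

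Let $m\ge1$, so that $N\kappa^2\le S\kappa^2\le m$. In the second factor, step $k$ multiplies $|z|^2$ by
$$\pi_k=(1-\lambda_k\beta_k\kappa^2)^2+\lambda_k^2\kappa^2.$$
If $\prod\pi_k\ge1$, this factor satisfies (3.10). Suppose then that $\prod\pi_k<1$.

For a jump, put $y=\lambda_k\beta_k\kappa^2$. Then $\pi_k\ge(1-y)^2+ay\ge a/2$. For a non-jump we have $2\beta_k^2\kappa^2\le2a^{-2}\tau^{-1/8}\le1/2$, and so
$$\pi_k\ge1-2\beta_k^2\kappa^2+\frac{\lambda_k^2\kappa^2}2\ge e^{-4\beta_k^2\kappa^2}\Big(1+\frac{\lambda_k^2\kappa^2}2\Big).$$
Multiplying these bounds gives
$$\prod_{\text{non-jumps}}\Big(1+\frac{\lambda_k^2\kappa^2}2\Big)\le\Big(\frac{2e^4}a\Big)^m.$$
Since $\tau^{-2}=\tau^{1/8}\kappa^2$, definition (3.2) implies
$$Q_j\le4\tau^{1/8}\prod_{k\in G_j}e^{\kappa^2}\Big(1+\frac{\lambda_k^2\kappa^2}2\Big).$$
Consequently
$$\prod_{j=1}^mQ_j\le\Big(\frac{8e^5\tau^{1/8}}a\Big)^m\le\Big(\frac{2^{11}\tau^{1/8}}a\Big)^m\le\tau^N.$$
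The chain of these labels is therefore one of the factors. By (3.5) and (3.8),
$$\rho_{m+1}=\tau^{-1/8}\prod_{j=1}^m\frac{a^3\sqrt\tau}{2^{14}Q_j^2}\ge\tau^{-1/8}\Big(\frac{a^5\tau^{1/4}}{2^{36}}\Big)^m\ge\tau^{(m-1)/8}\ge1.\qquad∎$$

**Remark 3.1** The order $N^{-1/2}$ is tight, because the steps $\alpha_k=1$, $\beta_k=1/(2L)$ obey (1.4) and attain it [3]. The theorem concerns this order only. Our constant $c$ is extremely small, and the dimension grows at least exponentially with $N$. The theorem makes no claim about averages of the iterates.

## 4 Convergence Properties with Vanishing Step Lengths

In this section we answer (B). We consider (1.3) with $L=1$ and use one large parameter $\beta$ in every prediction. Let
$$\chi=1+\sqrt2,\qquad K\ge1,\qquad\beta=\sqrt{8\chi^K}.$$
Note that $\beta>4$ and $\chi^2=1+2\chi$.

We define lists $\Lambda_j$ of correction parameters $\lambda_k$, with sums $H_j$. Start from $H_0=1/(2\beta)$ and $\Lambda_0=(H_0)$, and set
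$$\varepsilon_j=\frac{8H_j}\beta,\qquad h_j=\frac{\sqrt{1-\varepsilon_j}}\chi,\qquad\Lambda_{j+1}=(\Lambda_j,\ h_jH_j,\ \Lambda_j),\qquad H_{j+1}=(2+h_j)H_j. \tag{4.1}$$
By induction, $H_j\le\chi^j/(2\beta)$ and
$$\varepsilon_j\le\tfrac12\chi^{j-K}\le\tfrac12,\qquad0\le j\le K. \tag{4.2}$$
So the recursion is well defined, and $\Lambda_K$ has $2^{K+1}-1$ entries.

Instead of bounding the profit of one step, we bound the profit of a whole list. Let $N_\Omega(x)$ be the normal cone, and put
$$W(x):=\min_{s\in N_\Omega(x)}\|F(v(x))+s\|^2.$$
For a single step $x^+=P_\Omega[x-\lambda F(v(x))]$ from $x\in\Omega$, inequality (2.1) gives
$$\|x^+-z\|^2+2\lambda\big[\phi(x^+,v(x))-\phi(z,v(x))\big]+\|x-x^+\|^2\le\|x-z\|^2,\qquad\forall z\in\Omega. \tag{4.3}$$

**Proposition 4.1** Let $0\le j\le K$, and let the steps $\Lambda_j$ lead from $x\in\Omega$ to $y$. Then there is $\bar v\in\Omega$ such that
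$$\|y-z\|^2+2H_j\big[\Gamma(y,\bar v)-\phi(z,\bar v)\big]+(1-\varepsilon_j)H_j^2W(y)\le\|x-z\|^2,\qquad\forall z\in\Omega. \tag{4.4}$$

**Proof** *The case $j=0$.* Put $\lambda=H_0\le1/8$ and $\eta=\lambda/\beta=2\lambda^2$. Let $\bar v=v(x)$, $b=x-y$ and $r=\bar v-v(y)$. The definition of $\Gamma$ gives
$$\Gamma(y,\bar v)-\phi(y,\bar v)=\Big\langle F(y)+\frac{\bar v-y}\beta,\ r\Big\rangle-\frac{\|r\|^2}{2\beta}.$$
By (2.1), $\langle F(x)+(\bar v-x)/\beta,\ r\rangle\le0$. Subtracting this term and using $M^T=-M$, we get
$$2\lambda\big[\Gamma(y,\bar v)-\phi(y,\bar v)\big]\le2\lambda\langle b,Mr\rangle+2\eta\langle b,r\rangle-\eta\|r\|^2.$$
Since $b-\lambda F(\bar v)\in N_\Omega(y)$, we also have $\lambda^2W(y)\le\|b-\lambda Mr\|^2$. As $\varepsilon_0=8\eta$, it follows that
$$\begin{aligned}
2\lambda\big[\Gamma(y,\bar v)-\phi(y,\bar v)\big]+(1-\varepsilon_0)\lambda^2W(y)-\|b\|^2
&\le-8\eta\|b\|^2+(16\lambda+2)\eta\|b\|\|r\|-\tfrac\eta2\|r\|^2\\
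&\le-\tfrac\eta2\big(4\|b\|-\|r\|\big)^2\le0.
\end{aligned}$$
Together with (4.3), this proves (4.4).

*From $j$ to $j+1$.* Write $H,h,\varepsilon$ for $H_j,h_j,\varepsilon_j$. Put $H'=H_{j+1}$ and $\eta=H/\beta=\varepsilon/8$. By (4.2), $1/4\le h\le1/\chi$.

The first copy of $\Lambda_j$ leads from $x$ to a point $\hat x$, with $\bar v_1$ as in (4.4). The middle step has predictor $\hat v=v(\hat x)$ and leads to $x^+$. The second copy leads from $x^+$ to $y$, with $\bar v_2$ as in (4.4). Define
$$b=\hat x-x^+,\qquad d=\hat x-y,\qquad\bar v=\frac{\bar v_1+h\hat v+\bar v_2}{2+h},$$
$$J=hH\langle F(\hat v),b\rangle-\|b\|^2,\qquad\Delta=2H\big[\Gamma(\hat x,\hat v)-\Gamma(y,\hat v)\big],\qquad Y=(1-\varepsilon)H^2W(y).$$
Inequality (2.1) gives $J\ge0$. The definition of $\Gamma$ gives, for every $v$,
$$2H\big[\Gamma(\hat x,v)-\Gamma(y,v)\big]=\Delta-2\eta\langle v-\hat v,d\rangle. \tag{4.5}$$
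Since $\phi(x^+,\hat v)=\Gamma(\hat x,\hat v)-\langle F(\hat v),b\rangle$, inequality (4.3) for the middle step reads
$$\|x^+-z\|^2+2hH\big[\Gamma(\hat x,\hat v)-\phi(z,\hat v)\big]-\|b\|^2-2J\le\|\hat x-z\|^2. \tag{4.6}$$

We will add (4.6) to the two instances of (4.4). By (4.5), the terms containing $\Gamma$ sum to
$$2H'\Gamma(y,\bar v)+(1+h)\Delta-2\eta\langle\bar v_1-\hat v,d\rangle+\eta V,$$
where
$$V=\|\bar v_1-\bar v\|^2+h\|\hat v-\bar v\|^2+\|\bar v_2-\bar v\|^2\ge\frac h{1+h}\|\bar v_1-\hat v\|^2\ge\frac15\|\bar v_1-\hat v\|^2.$$
Hence $\eta V-2\eta\langle\bar v_1-\hat v,d\rangle\ge-5\eta\|d\|^2$. As $\phi(z,\cdot)$ is affine, the addition yields
$$\|y-z\|^2+2H'\big[\Gamma(y,\bar v)-\phi(z,\bar v)\big]+Z\le\|x-z\|^2, \tag{4.7}$$
with
$$Z=(1+h)\Delta-5\eta\|d\|^2+(1-\varepsilon)H^2W(\hat x)+Y-\|b\|^2-2J.$$
It remains to bound $Z$ from below. We use four inequalities.

First, apply (4.4) to the second copy with $z=\hat x$. By (2.3) and (4.5),
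$$2H\big[\Gamma(y,\bar v_2)-\phi(\hat x,\bar v_2)\big]\ge-\Delta+2\eta\langle\bar v_2-\hat v,d\rangle+\eta\|\bar v_2-\hat v\|^2\ge-\Delta-\eta\|d\|^2.$$
Therefore
$$\Delta\ge(1-\eta)\|d\|^2+Y-\|b\|^2. \tag{4.8}$$

Second, the same instance of (4.4) with $z=y$, together with $\Gamma\ge\phi$, gives
$$Y\le\|d-b\|^2. \tag{4.9}$$

Third, (2.3) gives $\Delta\le2H\langle F(\hat v),d\rangle$. Inequality (2.1) for the middle step, with $z=y$, gives $hH\langle F(\hat v),d-b\rangle\le\langle b,d-b\rangle$. Hence
$$h\Delta\le2J+2\langle b,d\rangle. \tag{4.10}$$

Fourth, $\langle s,b\rangle\ge0$ for all $s\in N_\Omega(\hat x)$. So $h^2H^2W(\hat x)\ge2hH\langle F(\hat v),b\rangle-\|b\|^2$, that is,
$$(1-\varepsilon)H^2W(\hat x)\ge\chi^2\big(\|b\|^2+2J\big). \tag{4.11}$$

Put $\sigma=(1+h-\varepsilon)/(1-h)$. Then
$$1+h=(\sigma+\varepsilon)-\sigma h,\qquad0\le\sigma\le\sigma+\varepsilon\le\frac{1+h}{1-h}\le\chi.$$
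Use (4.8) with weight $\sigma+\varepsilon$, use (4.9) and (4.10) with weight $\sigma$, and use (4.11) once. With $\Theta=1+2\sigma+\varepsilon$, we obtain
$$Z\ge\Theta Y+\big(\varepsilon-(\sigma+\varepsilon+5)\eta\big)\|d\|^2+(\chi^2-\Theta)\|b\|^2+2(\chi^2-1-\sigma)J\ge\Theta Y.$$
The last inequality holds because $\varepsilon=8\eta$ and $\Theta\le1+2\chi=\chi^2$.

Direct expansion shows that
$$\Theta=(2+h)^2-\frac{1+h}{1-h}\big(1-2h-h^2+\varepsilon\big).$$
Here $2h+h^2\ge(1-\varepsilon)(2\chi^{-1}+\chi^{-2})=1-\varepsilon$, and $(2+h)^2\ge2\chi$. Thus
$$\Theta\ge(2+h)^2-2\chi\varepsilon\ge(1-\varepsilon)(2+h)^2.$$
Since $\varepsilon_{j+1}\ge2\varepsilon$, we conclude that
$$Z\ge(1-\varepsilon)^2H'^2W(y)\ge(1-\varepsilon_{j+1})H'^2W(y).$$
Substitution in (4.7) completes the induction. ∎

**Theorem 4.1** Let problem (1.3) have a solution $u^*$, and let $u^0\in\Omega$ satisfy $\|u^0-u^*\|\le R$. Let $N=2^{K+1}-1$ with $K\ge1$. Run (1.2) with $\beta_k=\beta/L$, and with step lengths $\alpha_k$ equal to the successive entries of $\Lambda_K$ divided by $\beta$. Then, for every $D>0$,
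$$\mathrm{Gap}_D(u^N)\le\frac{L(5R^2+D^2)}{(N+1)^p},\qquad p=\tfrac12\log_2(1+\sqrt2). \tag{4.12}$$

**Proof** By scaling we may assume $L=1$. We have $2+h_j\ge\chi(1-\varepsilon_j/\chi^2)$, and (4.2) gives $\sum_{j<K}\varepsilon_j\le1/(2\sqrt2)$. Hence
$$H_K\ge\frac{\chi^K}{2\beta}\Big(1-\frac1{2\sqrt2\,\chi^2}\Big)\ge\frac\beta{18}.$$
Take $j=K$ and $z=u^*$ in (4.4). Since $\phi(u^*,\bar v)\le0$ and $\Gamma(u^N,\bar v)\ge g(u^N)$, we get
$$g(u^N)\le\frac{R^2}{2H_K}\le\frac{9R^2}\beta.$$
Finally, $\beta=\sqrt{8/\chi}\,(N+1)^p\ge1.82\,(N+1)^p$, and (2.4) gives (4.12). ∎

**Remark 4.1** If $\Omega$ has diameter $D$, then (4.12) bounds the full gap by $6LD^2(N+1)^{-p}$. In particular, it bounds the duality gap of the last iterate in a matrix game. The schedule requires $N$ and $L$, but neither $R$ nor $D$.

## 5 Comparison of the Two Regimes

In this section we interpret the two theorems in terms of [7]. Put
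$$\xi^k=\beta_k[F(v^k)-F(u^k)],\qquad d^k=u^k-v^k+\xi^k.$$
For the iteration (1.2), the inexactness restriction of PPA-PC2 [7, (4.16)] is
$$|\langle u^k-v^k,\xi^k\rangle|\le\nu\|u^k-v^k\|^2,\qquad\|\xi^k\|\le\mu\|u^k-v^k\|,\qquad0<\nu<1\le\mu. \tag{5.1}$$
The recommended step length is $\alpha_k=\gamma_k\alpha_k^*$ with $\gamma_k\in[1,2)$, where
$$\alpha_k^*=\frac{\langle u^k-v^k,d^k\rangle}{\|d^k\|^2}$$
maximizes the profit. It is shown in [7] that (5.1) implies $\alpha_k^*\ge(1-\nu)/(1+\mu^2)$. For PPA-PC1, the restriction [7, (3.16)] gives the bound $(1-\nu)/2$ for the corresponding step length.

Thus, for fixed $\nu$ and $\mu$, both explicit methods obey (1.4), however the $\beta_k$ and $\gamma_k$ are selected. By Theorem 3.1, neither can beat the order $N^{-1/2}$.

Conversely, take $\beta_k=1/(2L)$ and $\gamma_k=1$. Then (5.1) holds with $\nu=1/2$ and $\mu=1$, and [7, (4.21)] gives
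$$\min_{k<N}\|e(u^k,1/(2L))\|\le\sqrt{8/N}\ \|u^0-u^*\|.$$
Recall that $\|e(u,1/L)\|\le2\|e(u,1/(2L))\|$. So, for the best residual, maximizing the profit of each single step already gives the optimal order among all rules obeying (1.4) with fixed $a$. Looking ahead cannot improve it.

For problem (1.3), the first inequality in (5.1) holds automatically, since $\langle u^k-v^k,\xi^k\rangle=0$. The second inequality was introduced in [7] for numerical stability. Together with the rule $\alpha_k\ge\alpha_k^*$, it also excludes acceleration. The schedule of Theorem 4.1 gives it up: it has $\beta_kL$ of order $N^p$, and its smallest step length is $1/(2\beta^2)$, of order $N^{-2p}$.

Polynomially small step lengths cannot be avoided. Suppose that a rule guarantees $\mathrm{Gap}_R(u^N)\le CLR^2N^{-p'}$ on the class (1.3), with $p'>1/2$. By Theorem 3.1, for large $N$ it must violate (1.4) on some problem, for a value of $a$ of order $N^{-(p'-1/2)/43}$.

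## 6 Conclusion

For skew-symmetric linear variational inequalities, the possibility of accelerating (1.2) through its parameters depends on whether the step length may tend to zero. If it is bounded below, the worst-case order of both the residual and the restricted gap is $N^{-1/2}$, even for steps chosen with full knowledge of the problem. If it may vanish, a predetermined schedule reduces the restricted gap of the last iterate at the rate $N^{-p}$, where $p=0.6357\ldots$

We have not determined the best exponent in the second regime, nor whether that acceleration extends to the residual or to general monotone mappings. Our lower bound uses constraints, so the unconstrained nonlinear case is also left open.
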